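\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\hx}{\widehat{\boldsymbol{x}}}
\newcommand{\tx}{\bar{\boldsymbol{x}}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bo}{\boldsymbol{0}}
\newcommand{\ze}{\boldsymbol{\zeta}}
\newcommand{\ep}{\boldsymbol{\varepsilon}}
\newcommand{\La}{\boldsymbol{\Lambda}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bS}{\boldsymbol{\mathcal{S}}}
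\newcommand{\Si}{\boldsymbol{\Sigma}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\dL}{\partial_{\boldsymbol{\Lambda}}}
\newcommand{\hR}{\widehat{R}_{\nu,\boldsymbol{\varepsilon}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A short proof of the asymptotic unbiasedness of SUGAR\\ under correlated Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

In a linear inverse problem, an unknown $\tx\in\RR^N$ is seen through
\begin{align}
\label{eq:model}
\by=\bPhi\tx+\ze\in\RR^P,
\end{align}
where $\bPhi$ is a known matrix and $\ze$ is a centered Gaussian noise of covariance $\bS$. The usual estimators $\hx(\by;\La)$ of $\tx$, such as penalized least squares, depend on hyperparameters $\La\in\RR^L$, which one would like to choose so as to minimize the quadratic risk.\\

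\noindent\textbf{Risk estimation.}
The risk involves $\tx$, but Stein's Unbiased Risk Estimate (SURE)~\cite{stein} evaluates it from the data and from the Jacobian of $\hx$ with respect to $\by$. Ramani \textit{et al.}~\cite{ramani} replaced this Jacobian by a finite difference of step $\nu$ in a random direction. As Oliveira \textit{et al.}~\cite{oliveira} point out, the result coincides with Breiman's little bootstrap~\cite{breiman}, which treats the perturbation as extra Gaussian noise and needs no smoothness in $\by$. This second viewpoint underlies the randomized risk estimators of Tian~\cite{tian}, of~\cite{oliveira} and of Liu \textit{et al.}~\cite{liu}, and their extension to correlated noise by Fry and Taylor~\cite{fry}.\\

\noindent\textbf{Hyperparameter tuning.}
To minimize the risk by a descent method, Deledalle \textit{et al.}~\cite{deledalle} differentiated the finite difference SURE with respect to $\La$, obtaining the Stein Unbiased GrAdient estimator of the Risk (SUGAR). For white noise and coordinatewise differences, they proved that its bias vanishes as $\nu\to0$. The main theorem of Pascal, Vaiter, Pustelnik and Abry~\cite[Theorem~3]{pascal} states the same for correlated noise and a random direction, and Lucas \textit{et al.}~\cite[Proposition~2]{lucas} treat an average over several directions. All three results require $\hx$ to be Lipschitz in both $\by$ and $\La$.

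The proof in~\cite[Appendices~A--C]{pascal} first establishes Stein's formula for correlated noise, and then the convergence of the finite difference SURE. It transfers this convergence to gradients by integrating against test functions of $\La$. The transfer takes two integrations by parts, four interchanges of limits and integrals, and an estimate on translated Gaussian densities to absorb the factor $1/\nu$.\\

\noindent\textbf{Contributions and outline.}
We prove~\cite[Theorem~3]{pascal} directly, at fixed $\La$. Conditioning the random direction on the perturbed observation cancels the factor $1/\nu$ exactly, and what remains is a Gaussian integral that is continuous at $\nu=0$. Stein's formula, the convergence of SURE, the test functions and the translation estimate are all avoided, and no continuity in $\by$ is needed.

The conditioning idea goes back to Breiman~\cite{breiman}. Continuity in the noise level for nonsmooth estimators is also known, see~\cite[Proposition~2]{oliveira} and~\cite[Theorem~4.2]{liu}. These works estimate the risk itself. Our contribution is to apply both ideas to the Jacobian $\dL\hx$, which is only bounded and measurable in $\by$. Besides basic integration theory, the one tool used is Rademacher's theorem.

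Section~\ref{sec:setting} gives the setting, and Section~\ref{subsec:main} contains the theorem and its whole proof. The rest consists of by-products. Section~\ref{subsec:bias} recovers the asymptotic unbiasedness of SURE and shows that the bias of SUGAR is $\mathcal{O}(\nu^2)$. Section~\ref{sec:tv} checks the Lipschitz assumption in $\La$ for the texture segmentation estimator, a point left open in~\cite{pascal}.

\section{Risk estimation with correlated noise}
\label{sec:setting}

This section recalls the framework of~\cite{pascal}, with weaker assumptions on the estimator.\\

\noindent\textbf{Notations.}
The symbol $\norm{\cdot}$ stands for the Euclidean norm or the associated operator norm, and $^*$ for transposition. A function $f$ has \textit{polynomial growth} if $\norm{f(\by)}\leq C(1+\norm{\by})^m$ for some $C$ and $m$. We use Rademacher's theorem in the following form~\cite[Sections~3.1, 4.2 and~6.2]{evans}: a locally Lipschitz map on $\RR^L$ is differentiable almost everywhere, and its pointwise derivative is also its weak derivative.

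\subsection{Observation model}

\begin{hypothesis}[Gaussianity]
\label{hyp:gauss}
The noise $\ze\sim\mathcal{N}(\bo,\bS)$ has a density, that is, $\bS$ is positive definite.
\end{hypothesis}

\begin{hypothesis}[Full-rank]
\label{hyp:rank}
The matrix $\bPhi^*\bPhi$ is invertible.
\end{hypothesis}

\subsection{Estimation problem}

Given an orthogonal projector $\bPi$ of $\RR^N$, the risk is
\begin{align}
R(\La)\triangleq\E\,\norm{\bPi(\hx(\by;\La)-\tx)}^2 .
\end{align}
The matrix $\bA\triangleq\bPi(\bPhi^*\bPhi)^{-1}\bPhi^*$ satisfies
\begin{align}
\label{eq:algebra}
\bA\bPhi=\bPi,\qquad \bPi^*\bA=\bA,\qquad \bPi(\hx-\tx)=\bA(\bPhi\hx-\by)+\bA\ze .
\end{align}

\begin{hypothesis}[Measurability and growth]
\label{hyp:growth}
For each $\La$, the map $\by\mapsto\hx(\by;\La)$ is Borel and has polynomial growth.
\end{hypothesis}

\begin{hypothesis}[Lipschitz continuity in the hyperparameters]
\label{hyp:lip}
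There is a constant $L_2$ such that $\norm{\hx(\by;\La)-\hx(\by;\La')}\leq L_2\norm{\La-\La'}$ for all $\by,\La,\La'$.
\end{hypothesis}

\begin{remark}
\label{rq:hyp}
Assumptions~\ref{hyp:gauss}, \ref{hyp:rank} and~\ref{hyp:lip} are Assumptions~1, 2 and~5 of~\cite{pascal}. Assumption~4 there asks that $\hx(\cdot\,;\La)$ be Lipschitz and vanish at $\bo$, which implies our Assumption~\ref{hyp:growth}. Assumption~3 there, on weak differentiability in $\by$, is not used.
\end{remark}

\subsection{Finite Difference Monte Carlo estimators}

Let $\nu>0$ and let $\ep\sim\mathcal{N}(\bo,\bI_P)$ be independent of $\ze$. Expectations are taken over both vectors. The Finite Difference Monte Carlo SURE and SUGAR of~\cite{pascal} are
\begin{align}
\hR(\by;\La)\triangleq{}&\norm{\bA(\bPhi\hx(\by;\La)-\by)}^2-\Tr(\bA\bS\bA^*)\nonumber\\
&+\frac2\nu\big\langle\bA^*\bPi\big(\hx(\by+\nu\ep;\La)-\hx(\by;\La)\big),\bS\ep\big\rangle,\label{eq:sure}\\
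\dL\hR(\by;\La)\triangleq{}&2\big(\bA\bPhi\,\dL\hx(\by;\La)\big)^*\bA(\bPhi\hx(\by;\La)-\by)\nonumber\\
&+\frac2\nu\Big(\bA^*\bPi\big(\dL\hx(\by+\nu\ep;\La)-\dL\hx(\by;\La)\big)\Big)^*\bS\ep.\label{eq:sugar}
\end{align}
We set the Jacobian $\dL\hx\in\RR^{N\times L}$ to zero wherever $\hx(\by;\cdot)$ is not differentiable, so that $\norm{\dL\hx}\leq L_2$ everywhere.

\begin{definition}
A point $\La$ is \textit{regular} if $\hx(\by;\cdot)$ is differentiable at $\La$ for Lebesgue-almost every $\by$.
\end{definition}

Since $\by$ and $\by+\nu\ep$ have densities, at a regular point~\eqref{eq:sugar} is almost surely the gradient of~\eqref{eq:sure}.

\section{Stein Unbiased GrAdient estimator of the Risk}
\label{sec:sugar}

We first compute the mean of a Monte Carlo finite difference of an arbitrary function. The theorem is the case where this function is built from $\dL\hx$.

\subsection{Asymptotic unbiasedness}
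\label{subsec:main}

\begin{claim}
\label{claim:key}
Under Assumption~\ref{hyp:gauss}, every Borel map $\bG:\RR^P\to\RR^{M\times P}$ of polynomial growth satisfies
\begin{align}
\lim_{\nu\to0}\frac1\nu\,\E\big[\big(\bG(\by+\nu\ep)-\bG(\by)\big)\bS\ep\big]=\E\big[\bG(\by)\ze\big].
\end{align}
\end{claim}

\begin{proof}
The total noise $\ze_\nu\triangleq\ze+\nu\ep$ has covariance $\bS_\nu\triangleq\bS+\nu^2\bI_P$. Let $p_\nu$ be its density. The centered vectors $\ep-\nu\bS_\nu^{-1}\ze_\nu$ and $\ze_\nu$ are jointly Gaussian with cross-covariance $\nu\bI_P-\nu\bS_\nu^{-1}\bS_\nu=\bo$. They are therefore independent, and
\begin{align*}
\E[\ep\,|\,\ze_\nu]=\nu\,\bS_\nu^{-1}\ze_\nu .
\end{align*}
Now $\by+\nu\ep=\bPhi\tx+\ze_\nu$, while $\E[\bG(\by)\bS\ep]=\bo$ by independence. Hence
\begin{align}
\label{eq:exact}
\frac1\nu\,\E\big[\big(\bG(\by+\nu\ep)-\bG(\by)\big)\bS\ep\big]
=\int_{\RR^P}\bG(\bPhi\tx+\bz)\,\bS\bS_\nu^{-1}\bz\;p_\nu(\bz)\,\mathrm{d}\bz .
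\end{align}
The integrand is continuous in $\nu\in[0,1]$. On this interval $\norm{\bS\bS_\nu^{-1}}\leq1$, and $\bS\preceq\bS_\nu\preceq\bS_1$ gives $p_\nu\leq(\det\bS_1/\det\bS)^{1/2}p_1$. By dominated convergence, the integral tends to its value at $\nu=0$, which is $\E[\bG(\by)\ze]$.
\end{proof}

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{hyp:gauss}--\ref{hyp:lip}, the risk $R$ is locally Lipschitz and almost every $\La\in\RR^L$ is regular. At every regular $\La$, the risk is differentiable and
\begin{align}
\label{eq:main}
\lim_{\nu\to0}\E\,\dL\hR(\by;\La)=\dL R(\La).
\end{align}
\end{theorem}

\begin{proof}
\textbf{Step 1.} \underline{Differentiation of the risk:}
The set of pairs $(\by,\La)$ such that $\hx(\by;\cdot)$ is not differentiable at $\La$ is Borel, and so is the map $\dL\hx$.\footnote{Being Borel in $\by$ and continuous in $\La$, $\hx$ is jointly Borel. So is the matrix $\mathbf{J}$ with entries $\limsup_n n\big(\widehat{x}_i(\by;\La+\boldsymbol{e}_l/n)-\widehat{x}_i(\by;\La)\big)$, where $(\boldsymbol{e}_l)$ is the canonical basis. By continuity in $\La$, differentiability means that $\hx(\by;\La+\bu)-\hx(\by;\La)-\mathbf{J}\bu=o(\norm{\bu})$ as $\bu\to\bo$ in the countable set $\mathbb{Q}^L$, which is a Borel condition.}
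Its section at each $\by$ is null by Rademacher's theorem, so almost every $\La$ is regular by Fubini's theorem.

On the ball $\norm{\La}\leq r$, the loss $\norm{\bPi(\hx(\by;\La)-\tx)}^2$ is Lipschitz in $\La$ with the integrable constant $2L_2(\norm{\hx(\by;\bo)-\tx}+L_2r)$. Thus $R$ is locally Lipschitz and, by dominated convergence, it is differentiable at each regular $\La$, with
\begin{align}
\label{eq:grad}
\dL R(\La)=2\,\E\big[\dL\hx(\by;\La)^*\,\bPi(\hx(\by;\La)-\tx)\big].
\end{align}

\noindent\textbf{Step 2.} \underline{Comparison with SUGAR:}
Fix a regular $\La$ and set $\bG(\by)\triangleq\dL\hx(\by;\La)^*\bA$, a bounded Borel map. By~\eqref{eq:algebra}, Formulas~\eqref{eq:sugar} and~\eqref{eq:grad} read
\begin{align}
\label{eq:compare}
\begin{aligned}
\E\,\dL\hR(\by;\La)&=2\,\E\big[\bG(\by)(\bPhi\hx-\by)\big]+\frac2\nu\,\E\big[\big(\bG(\by+\nu\ep)-\bG(\by)\big)\bS\ep\big],\\
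\dL R(\La)&=2\,\E\big[\bG(\by)(\bPhi\hx-\by)\big]+2\,\E\big[\bG(\by)\ze\big].
\end{aligned}
\end{align}
Proposition~\ref{claim:key} now gives~\eqref{eq:main}.
\end{proof}

\begin{remark}
In~\cite{pascal}, as in~\cite{deledalle}, gradients are weak gradients, so that~\eqref{eq:main} is an identity for almost every $\La$. The maps $R$ and $\hx(\by;\cdot)$ are locally Lipschitz, hence their weak and pointwise derivatives agree almost everywhere. In view of Remark~\ref{rq:hyp}, Theorem~\ref{thm:main} therefore contains~\cite[Theorem~3]{pascal}.

An exceptional set is unavoidable. Take $N=P=L=1$, $\bPhi=\bPi=1$, $\bar x=0$ and $\widehat{x}(y;\lambda)=(1+\min(|\lambda|,1))\tanh y$. All five assumptions of~\cite{pascal} hold, but the risk is a positive multiple of $(1+\min(|\lambda|,1))^2$ and has no derivative at $\lambda=0$.
\end{remark}

\subsection{Bias of SURE and SUGAR}
\label{subsec:bias}

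Another choice of $\bG$ yields~\cite[Theorem~2]{pascal}, also without continuity in $\by$.

\begin{claim}
Under Assumptions~\ref{hyp:gauss}--\ref{hyp:growth}, $\lim_{\nu\to0}\E\,\hR(\by;\La)=R(\La)$ for every $\La$.
\end{claim}

\begin{proof}
Take the mean squared norm of the last identity in~\eqref{eq:algebra}. Since $\E\langle\bA\by,\bA\ze\rangle=\E\norm{\bA\ze}^2=\Tr(\bA\bS\bA^*)$, we get
\begin{align*}
R(\La)=\E\norm{\bA(\bPhi\hx-\by)}^2-\Tr(\bA\bS\bA^*)+2\,\E[\hx^*\bA\ze].
\end{align*}
Compare with~\eqref{eq:sure} and apply Proposition~\ref{claim:key} to $\bG(\by)=\hx(\by;\La)^*\bA$.
\end{proof}

Because~\eqref{eq:exact} is exact, it also gives a rate in Theorem~\ref{thm:main}, uniform in $\La$ and $\tx$.

\begin{claim}
\label{claim:rate}
Under Assumptions~\ref{hyp:gauss}--\ref{hyp:lip}, for every regular $\La$ and every $\nu>0$,
\begin{align*}
\norm{\E\,\dL\hR(\by;\La)-\dL R(\La)}\leq4L_2\norm{\bA}\sqrt{\Tr(\bS)\,\Tr(\bS^{-2})}\;\nu^2 .
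\end{align*}
\end{claim}

\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\section{Application to texture segmentation}
\label{sec:tv}

Let $\mathcal{J}_1,\dots,\mathcal{J}_L$ be seminorms on $\RR^N$, with $\mathcal{J}_l(\bx)\leq K_l\norm{\bx}$, and consider
\begin{align}
\label{eq:pls}
\hx(\by;\La)=\underset{\bx\in\RR^N}{\mathrm{argmin}}\;\norm{\by-\bPhi\bx}^2+\sum_{l=1}^L|\lambda_l|\,\mathcal{J}_l(\bx).
\end{align}
The absolute values only serve to define $\hx$ on all of $\RR^L$. In the segmentation method of~\cite{pascal}, $\bx=(\boldsymbol{h},\boldsymbol{v})$ is a pair of images and the two seminorms are their total variations. Assumption~\ref{hyp:lip} is conjectured for this estimator in~\cite[Section~4.2.4]{pascal}. It follows from the classical stability argument for minimizers with quadratic growth~\cite[Section~4.4]{bonnans}.

\begin{claim}
\label{claim:tv}
Under Assumption~\ref{hyp:rank}, let $\gamma>0$ be twice the smallest eigenvalue of $\bPhi^*\bPhi$, and let $K=(\sum_lK_l^2)^{1/2}$. The estimator~\eqref{eq:pls} satisfies
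\begin{align*}
\gamma\,\norm{\hx(\by;\La)-\hx(\by';\La')}\leq2\norm{\bPhi}\,\norm{\by-\by'}+K\norm{\La-\La'} .
\end{align*}
In particular, Assumptions~\ref{hyp:growth} and~\ref{hyp:lip} hold, with $L_2=K/\gamma$.
\end{claim}

\begin{proof}
See Appendix~\ref{app:tv}.
\end{proof}

\begin{remark}
Proposition~\ref{claim:tv} concerns the exact minimizer. It says nothing about the convergence of the differentiated iterates used in~\cite{pascal} to approximate $\dL\hx$.
\end{remark}

\section{Conclusion}

The asymptotic unbiasedness of SUGAR under correlated Gaussian noise reduces to the regression formula $\E[\ep\,|\,\ze+\nu\ep]=\nu(\bS+\nu^2\bI_P)^{-1}(\ze+\nu\ep)$ and dominated convergence. The estimator is never differentiated with respect to the observations, so the theorem extends to estimators that are discontinuous in the data. The same formula bounds the bias by a multiple of $\nu^2$.

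\appendix

\section{Proof of Proposition~\ref{claim:rate}}
\label{app:rate}

\begin{proof}
For $t\geq0$, let $\Si_t=\bS+t\bI_P$, let $q_t$ be the density of $\mathcal{N}(\bo,\Si_t)$, and set $\bk_t(\bz)=\bS\Si_t^{-1}\bz\,q_t(\bz)$. By~\eqref{eq:exact} and~\eqref{eq:compare}, the bias equals $2\int\bG(\bPhi\tx+\bz)(\bk_{\nu^2}-\bk_0)(\bz)\,\mathrm{d}\bz$, with $\norm{\bG}\leq L_2\norm{\bA}$. Its norm is thus at most
\begin{align}
\label{eq:bound}
2L_2\norm{\bA}\int_0^{\nu^2}\!\!\int_{\RR^P}\norm{\partial_t\bk_t(\bz)}\,\mathrm{d}\bz\,\mathrm{d}t .
\end{align}
With $s_t\triangleq\partial_t\log q_t=\frac12\big(\norm{\Si_t^{-1}\bz}^2-\Tr(\Si_t^{-1})\big)$, we have
\begin{align*}
\partial_t\bk_t=\big(s_t\,\bS\Si_t^{-1}\bz-\bS\Si_t^{-2}\bz\big)\,q_t .
\end{align*}
If $\bz$ has density $q_t$, then $\Si_t^{-1}\bz\sim\mathcal{N}(\bo,\Si_t^{-1})$. As $\Si_t$ commutes with $\bS$ and $\Si_t\succeq\bS$,
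\begin{align*}
\E\,s_t^2&=\tfrac12\Tr(\Si_t^{-2})\leq\Tr(\bS^{-2}),\\
\E\norm{\bS\Si_t^{-1}\bz}^2&=\Tr(\bS^2\Si_t^{-1})\leq\Tr(\bS),\\
\E\norm{\bS\Si_t^{-2}\bz}^2&=\Tr(\bS^2\Si_t^{-3})\leq\Tr(\bS^{-1})\leq\Tr(\bS)\,\Tr(\bS^{-2}).
\end{align*}
By the Cauchy--Schwarz inequality, the inner integral in~\eqref{eq:bound} is at most $2\sqrt{\Tr(\bS)\,\Tr(\bS^{-2})}$, which gives the result.
\end{proof}

\section{Proof of Proposition~\ref{claim:tv}}
\label{app:tv}

\begin{proof}
Let $F$ and $F'$ be the objectives in~\eqref{eq:pls} for $(\by,\La)$ and $(\by',\La')$. Both are $\gamma$-strongly convex. They thus have unique minimizers $\bx$ and $\bx'$, and each of $F(\bx')-F(\bx)$ and $F'(\bx)-F'(\bx')$ is at least $\frac\gamma2\norm{\bx-\bx'}^2$. Adding these two inequalities,
\begin{align*}
\gamma\norm{\bx-\bx'}^2&\leq2\langle\by-\by',\bPhi(\bx-\bx')\rangle+\sum_{l=1}^L\big(|\lambda_l|-|\lambda_l'|\big)\big(\mathcal{J}_l(\bx')-\mathcal{J}_l(\bx)\big)\\
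&\leq\big(2\norm{\bPhi}\,\norm{\by-\by'}+K\norm{\La-\La'}\big)\norm{\bx-\bx'},
\end{align*}
where we used $|\mathcal{J}_l(\bx')-\mathcal{J}_l(\bx)|\leq K_l\norm{\bx-\bx'}$. If $\bx\neq\bx'$, divide by $\norm{\bx-\bx'}$; otherwise there is nothing to prove.
\end{proof}

\end{document}
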